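# Projected Brownian dynamics in a periodic box determine the energy landscape up to rigid motions and decoupled coordinates

Claude

*Autonomous unpublished manuscript*

Experiments and coarse-grained simulations record only a projection of a molecular Markov process, and it is unclear how much of the full process such a record determines. We answer this question for equilibrium Brownian dynamics in a periodic box, with a smooth potential and a constant diffusion tensor. The observation may be any finite partition with boundaries of zero volume, or any noisy finite-valued readout whose probabilities are continuous almost everywhere. Two such models, possibly of different dimensions, have the same observed law at one lag time if and only if their potentials and readouts are congruent once exactly decoupled coordinates are discarded. No genericity, spectral gap or rank condition is assumed, so the result covers a single thresholded pulling coordinate. We also determine exactly which relaxation modes appear in the observable operator model of the projection. Finally, we show that the result does not extend to all reversible diffusions. On a closed three-dimensional manifold, we construct two inequivalent models with position-dependent diffusion and identical observed laws, although every mode of each is observable. The results concern exact laws and give no finite-sample rates.

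## I. INTRODUCTION

A molecule has many degrees of freedom, but a force probe follows one coordinate and a clustering algorithm keeps one label per frame. The remaining coordinates show up only as memory in the recorded signal.[1] Markov state models try to make this memory negligible by refining the discretization,[2] which is impossible when the instrument fixes the observable.

Projected Markov models (PMMs) keep the memory, and describe the record as the image of a reversible Markov process.[3] Wu, Prinz, and Noé[4] proved that a PMM with $m$ nonzero eigenvalues is an $m$-dimensional observable operator model (OOM).[5] They recovered the eigenvalues and projected eigenfunctions under the assumption that the latter are linearly independent.

Their result leaves two questions. Which modes survive a given projection? And does the memory determine the hidden coordinates and the landscape on them? Methods that try to reconstruct hidden dynamics from one observable[6,7] depend on the second question.

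Known results do not settle it. Inequivalent finite hidden chains can have the same observed law.[8,9] Takens' theorem[10] concerns deterministic dynamics and generic observables. A physical observable, such as one coordinate or one threshold, is not generic, and molecular potentials often have exact symmetries.

Here we answer both questions for every smooth periodic potential with constant diffusion. Within this class, the observed law determines the landscape on all coordinates that are coupled, however indirectly, to the observable (Theorem 1). A mode is missing from the OOM only because of decoupling or an exact symmetry (Theorem 2). For general reversible diffusions, identifiability fails even when no mode is missing (Theorem 3).

## II. PROJECTED MARKOV MODELS WITH BROWNIAN DYNAMICS

We first fix the class of models and the part of a model that can affect the observations.

a. *State evolution model*: The state space is a periodic box $\Omega=\mathbb R^n/\Lambda$, where $\Lambda$ is any full-rank lattice. Functions on $\Omega$ are identified with periodic functions on $\mathbb R^n$. The state is the stationary solution of

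$$dx_t=-\nabla V(x_t)\,dt+\sqrt2\,dB_t,\qquad V\in C^\infty(\Omega).\tag{1}$$

Brownian dynamics with any constant positive definite diffusion tensor take this form after a linear change of coordinates, with $V$ in units of $k_BT$. All distances refer to these coordinates.

The equilibrium distribution is $\mu\propto e^{-V}dx$. The generator $L=\Delta-\nabla V\cdot\nabla$ is self-adjoint on $L^2(\mu)$, and we write $\mathcal P(t)=e^{tL}$. Multiplication by $e^{-V/2}$, suitably normalized, is unitary from $L^2(\mu)$ to $L^2(dx)$. It leaves multiplication operators unchanged and turns $-L$ into

$$H=-\Delta+W,\qquad W=\tfrac14|\nabla V|^2-\tfrac12\Delta V.\tag{2}$$

The kernel of $H$ is spanned by $e^{-V/2}$.

b. *Observation model*: Observations take values in $\mathcal O=\{1,\dots,N\}$. They are independent given the path, and

$$\Pr(y_t=y\mid x_t=x)=\chi_y(x).\tag{3}$$

We assume that each $\chi_y$ is continuous at almost every point. This includes box and Voronoi discretizations, as well as continuous noise models. Except in Subsection V B, a *model* means a triple $(\Lambda,V,\chi)$ as above. Its *observed law at lag $\tau$* is the law of $(y_\tau,y_{2\tau},\dots)$.

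c. *Active part*: For a subspace $F\subset\mathbb R^n$, let $x_F$ be the orthogonal projection of $x$ onto $F$. Call $F$ *autonomous* if

$$V(h+u)=V_F(h)+V_\perp(u),\qquad \chi(h+u)=\chi_F(h)\ \text{ a.e.},\tag{4}$$

for $h\in F$ and $u\in F^\perp$. The coordinates in $F^\perp$ are then unobserved and exert no force on those in $F$.

Equivalently, $F$ is invariant under all Hessians of $V$ and contains all Fourier frequencies of $\chi$. Intersections of autonomous subspaces are therefore autonomous, and there is a smallest one, $E$. We call $(E,V_E,\chi_E)$ the *active part* of the model. The question is whether the observed law determines all of it.

## III. IDENTIFICATION OF PROJECTED MARKOV MODELS THROUGH OBSERVABLE OPERATORS

### A. Main result and observable operators

By a rigid motion we mean a surjective affine isometry, with reflections allowed.

**Theorem 1.** *Consider two models as in Section II, on boxes of any dimensions $n$ and $n'$, with the same observation space. The following are equivalent.*

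1. *Their observed laws agree at some lag $\tau>0$.*
2. *The joint laws of their observations agree at every finite set of times.*
3. *There is a rigid motion $\iota:E\to E'$ such that $V'_{E'}\circ\iota-V_E$ is constant and $\chi'_{E'}\circ\iota=\chi_E$ almost everywhere.*

The lattice does not appear in the third statement. It cannot be determined, because passing to a sublattice leaves the observed law unchanged.

The proof begins with a symmetric OOM. Define the self-adjoint operators and the vectors

$$\Xi^{(y)}=\mathcal P(\tau/2)\,\chi_y\,\mathcal P(\tau/2),\qquad e_w=\Xi^{(w_1)}\cdots\Xi^{(w_k)}1,\tag{5}$$

where $w=w_1\cdots w_k$ is a word. If $\bar v$ denotes the reversal of the word $v$, then

$$\langle e_v,e_w\rangle_\mu=\Pr(\bar v w).\tag{6}$$

We call the closed span $\mathcal H$ of all $e_w$ the *observable subspace*.

**Lemma 1.** *If the observed laws agree at lag $\tau$, there is an operator $U:L^2(\mu)\to L^2(\mu')$ that maps $\mathcal H$ unitarily onto $\mathcal H'$, vanishes on $\mathcal H^\perp$, and satisfies*

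$$U1=1,\qquad U\chi_y=\chi'_yU,\qquad U\,b(L)=b(L')\,U\tag{7}$$

*for all bounded Borel functions $b$. It maps smooth functions to smooth functions, and $UL=L'U$ on them.*

This combines the OOM equivalence theorem[5] with the reflection construction of Osterwalder and Schrader[11] (see Appendix A). The difficulty is that $U$ is only linear and need not relate points of $\Omega$ to points of $\Omega'$.

### B. Converting observable operators into functions of the state

In this subsection and the next, assume statement 1 of Theorem 1. Call a pair of bounded operators $(A,A')$ *matched* if $UA=A'U$. Matched pairs are closed under sums, products and strong limits. Bounded Borel functions of a self-adjoint matched pair are matched.

Let $Z$ be the disjoint union of $\Omega$ and $\Omega'$. A bounded real function on $Z$ is a pair $(f,f')$, and we call it matched if the two multiplication operators are. In that case, applying $Uf=f'U$ and its adjoint to the constant $1$ gives

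$$f'=Uf,\qquad f=U^*f'\in\mathcal H.\tag{8}$$

Let $\mathcal A$ be the set of continuous real matched functions on $Z$. It is a uniformly closed algebra containing the constants, so continuous functions of its members again belong to it. Let $\mathcal A^1$ consist of its continuously differentiable members.

Write $x\sim y$ if all members of $\mathcal A$ agree at $x$ and $y$, and let $[x]$ be the class of $x$. For $O\subset Z$, let $d_O$ be the distance to $O$, measured within each box.

**Lemma 2.**

(a) *A nonempty open set $O\subset Z$ with matched indicator meets both boxes, and $d_O\in\mathcal A$.*

(b) *Every class $[x]$ meets both boxes, and $d_{[x]}\in\mathcal A$.*

(c) *$\mathcal A^1$ is uniformly dense in $\mathcal A$.*

(d) *Each pair $(\chi_y,\chi'_y)$ agrees almost everywhere with a function that is constant on classes.*

**Lemma 3.** *If $g\in\mathcal A$ and $\varphi\in\mathcal A^1$, then $x\mapsto g(x+\nabla\varphi(x))$ belongs to $\mathcal A$.*

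The proofs are in Appendices B and C. There is no smallness condition in Lemma 3, so it lets us follow straight lines over arbitrary distances.

Apply Lemma 3 to $t\varphi$ and differentiate at $t=0$. This gives $\nabla\varphi\cdot\nabla g\in\mathcal A$ for all $\varphi,g\in\mathcal A^1$. Define the subspace

$$T_x=\{\nabla\varphi(x):\varphi\in\mathcal A^1\}.$$

For $x\sim y$, the rule $\nabla\varphi(x)\mapsto\nabla\varphi(y)$ is therefore a well-defined linear isometry $R_{xy}$ from $T_x$ onto $T_y$. By Lemma 3,

$$x+h\ \sim\ y+R_{xy}h\qquad\text{for all }h\in T_x.\tag{9}$$

### C. Recovering the landscape

Periodicity forces the spaces $T_x$ to be parallel (see Appendix D).

**Lemma 4.** *There are subspaces $F\subset\mathbb R^n$ and $F'\subset\mathbb R^{n'}$, and an open dense union of classes $Z_0\subset Z$, such that $T_x=F$ on $Z_0\cap\Omega$ and $T_x=F'$ on $Z_0\cap\Omega'$. Every member of $\mathcal A$ is constant along $F^\perp$ on $\Omega$ and along $F'^\perp$ on $\Omega'$.*

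Choose $x\in Z_0\cap\Omega$ and $x'\in\Omega'$ with $x\sim x'$, and lift both to Euclidean space. Put $R=R_{xx'}$ and define a rigid motion $\iota:F\to F'$ by $\iota(x_F+h)=x'_{F'}+Rh$. Equation (9) and Lemma 4 give

$$h+u\ \sim\ \iota(h)+u'\qquad(h\in F,\ u\in F^\perp,\ u'\in F'^\perp).\tag{10}$$

The next step shows that $F$ includes the coordinates that influence the observable only through the potential (see Appendix E).

**Lemma 5.** *For all $u\in F^\perp$ and $u'\in F'^\perp$, the difference $V(h+u)-V'(\iota(h)+u')$ does not depend on $h\in F$.*

*Proof of Theorem 1.* Assume statement 1. By Lemma 5, both potentials split as in (4), and $V'_{F'}\circ\iota-V_F$ is constant. By (10) and Lemma 2(d), the readouts depend only on the components in $F$ and $F'$, and $\chi'_{F'}\circ\iota=\chi_F$ almost everywhere. Hence $F$ is autonomous and $E\subset F$.

Conversely, $\mathcal P(t)$ and $\chi_y$ preserve functions of $x_E$, so $\mathcal H$ consists of such functions. By (8), the restrictions to $\Omega$ of members of $\mathcal A$ are functions of $x_E$, which gives $F\subset E$. Thus $F=E$, and likewise $F'=E'$. This proves statement 3.

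Now assume statement 3. The $E$-component of (1) is itself a diffusion, with potential $V_E$. The probability $p(h)$ of given observations at given times, conditional on this component starting at $h$, depends only on the active part. The stationary probability is a ratio of means of periodic functions. Computing these means over products of large balls in $E$ and $E^\perp$, the factor involving $V_\perp$ cancels and leaves

$$\lim_{r\to\infty}\frac{\int_{B_r}p\,e^{-V_E}\,dh}{\int_{B_r}e^{-V_E}\,dh}.$$

The limit does not depend on the center of the ball $B_r\subset E$, so it is invariant under rigid motions. This proves statement 2, which implies statement 1. ∎

*Remark 1.* Theorem 1 also holds for a detector that counts photons during each frame, with $\chi$ replaced by a bounded, almost everywhere continuous Poisson rate $r(x)$. The observable operators of the counts are self-adjoint by reversibility. Their sum is $e^{\tau L}$, and the operator for zero photons is $e^{\tau(L-r)}$. Hence $U$ intertwines $L$ and $L-r$, and therefore $r$. The rest of the proof is unchanged.

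*Remark 2.* Fix $\Lambda$, $\chi$ and a family of potentials that is compact in $C^\infty$ and contains the true one. Estimate $V$ by minimizing $\sum_w(2N)^{-|w|}|\widehat{\Pr}(w)-\Pr_V(w)|$, where $\widehat{\Pr}$ denotes word frequencies in one trajectory. These frequencies converge almost surely, and word probabilities are continuous in $V$ by (2). Hence, almost surely, every limit point of the estimates has the true active part up to a rigid motion and an additive constant.

### D. Comparison with other identifiability results

The analysis of Ref. 4 assumes a finite-rank propagator and recovers linear spectral data. Theorem 1 uses the whole spectrum and recovers the nonlinear model. Results on diffusions sampled at a fixed lag[12] assume that the full state is observed.

Gross[13] reconstructs subsets of a torus from the trace of a known Lévy process, including Brownian motion with a suitable constant drift. In our setting the dynamics and the dimension are unknown too, and the readout may ignore all but one coordinate.

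The closest method is boundary control. Lemma 2(a) is an instance of Belishev's inflation of subspaces by waves.[14] He uses it to recover a manifold from a unitary copy of an operator, under a simplicity condition that excludes symmetries. Related results[15] require spatially resolved data on an open set.

For a thresholded coordinate, inflation alone produces only slabs and never separates the hidden directions. Lemmas 3–5 supply the missing steps. The classes $[x]$ form an equidistant decomposition in the sense of Ref. 16, but we do not use the structure theory developed there.

## IV. OBSERVABLE OPERATORS AND THE VISIBLE SPECTRUM

We now determine which modes the OOM contains. Let $\Gamma$ be the group of rigid motions of $E$ that preserve $V_E$ and preserve $\chi_E$ almost everywhere. Let $L^2_\Gamma\subset L^2(\mu)$ consist of the functions $f(x_E)$ with $f$ invariant under $\Gamma$.

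**Theorem 2.** *For every model as in Section II and every lag $\tau>0$, the observable subspace is $\mathcal H=L^2_\Gamma$. In particular, if $E=\mathbb R^n$ and $\Gamma$ consists only of the translations in $\Lambda$, then $\mathcal H$ contains every eigenfunction of the propagator.*

Accidental cancellation therefore never removes a mode from the full observed law. A mode whose projected eigenfunction vanishes still appears in longer words, unless decoupling or symmetry excludes it.

To extract the eigenvalues, index two matrices by words $v,w$ of length $k$:

$$\mathbf C_k=[\Pr(\bar vw)],\qquad \mathbf D_k=\Big[\sum_{y\in\mathcal O}\Pr(\bar v\,y\,w)\Big].\tag{11}$$

For $k=1$ these are the correlation matrix and the summed two-step correlation matrix of Ref. 4. Reversing the first word keeps both matrices symmetric and positive semidefinite for every $k$.

**Corollary.** *The eigenvalues of $\mathbf D_k\mathbf a=\lambda\mathbf C_k\mathbf a$ on the range of $\mathbf C_k$ are real and positive. For each $i\le\dim L^2_\Gamma$, the $i$th largest of them is defined for large $k$ and increases, as $k\to\infty$, to the $i$th largest eigenvalue of $\mathcal P(\tau)$ on $L^2_\Gamma$.*

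The monotonicity is the usual variational principle,[17] and Theorem 2 identifies the limit. Both statements are proved in Appendix F.

## V. APPLICATIONS

### A. A chain of torsions observed through one bit

Let $\Omega=(\mathbb R/2\pi\mathbb Z)^n$ and

$$V(x)=\sum_{i=1}^n a_i(x_i)+\sum_{i=1}^{n-1}b_i(x_i-x_{i+1}),\tag{12}$$

where all terms are smooth and no $b_i$ is constant. The detector reports only whether $x_1$ lies in a fixed arc of length between $0$ and $2\pi$.

By taking Fourier coefficients, a subspace is invariant under all Hessians of $V$ exactly when each frequency of $V$ lies in it or is orthogonal to it. The readout puts the first unit vector $\mathbf e_1$ in $E$. The term $b_1$ has a frequency parallel to $\mathbf e_1-\mathbf e_2$, which forces $\mathbf e_2\in E$. Continuing along the chain gives $E=\mathbb R^n$.

Among all models of Section II, the law of this binary signal at any one lag therefore determines the number of coupled torsions. It also determines the whole function (12), up to a rigid motion and an additive constant.

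If all terms are even and the arc is symmetric about zero, then $x\mapsto-x$ belongs to $\Gamma$. The odd modes are then absent from the OOM, although the landscape is still determined.

### B. A hidden rod with position-dependent diffusion

Consider now reversible diffusions with generator

$$L=e^{V}\operatorname{div}(e^{-V}D\,\nabla\,\cdot\,)\tag{13}$$

on $S^1\times\mathbb{RP}^2$, where $D$ is a positive definite diffusion tensor. The angle $\theta\in S^1$ is observed, and the orientation $z\in\mathbb{RP}^2$ of a headless rod is hidden. We use the readout

$$\chi_y(\theta)=\tfrac13\big(1+\cos(\theta-2\pi y/3)\big),\qquad y=1,2,3.\tag{14}$$

**Theorem 3.** *There are two generators $L_+$ and $L_-$ of the form (13), with smooth coefficients, such that:*

1. *The stationary process $(\theta_t)_{t\ge0}$ has the same law under both.*
2. *For the readout (14) and every lag, the observable subspace of each model is its whole $L^2$ space.*
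3. *No diffeomorphism preserving the readout carries $L_+$ to $L_-$.*

The construction is in Appendix G. By statement 2, neither model has a redundant part that could be discarded. Indeed, any Markovian reduction that retains the readout has an $L^2$ space containing $\mathcal H$, so it is the whole model. Observing every mode is thus not enough, in general, to identify a hidden diffusion.

## VI. CONCLUSIONS

For Brownian dynamics with constant diffusion in a smooth periodic potential, the memory of a projected process determines the entire coupled landscape. This holds for every lag and every almost everywhere continuous readout, including symmetric and very coarse ones. The OOM of the projection contains exactly the symmetry-invariant modes of the coupled coordinates.

Theorem 3 shows that some restriction on the hidden geometry is necessary. We have not treated position-dependent diffusion on a torus, confining potentials on $\mathbb R^n$, or inertial dynamics. Our proof also uses arbitrarily fast modes, so the amount of data needed to resolve a given feature of the landscape remains open.

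## APPENDIX A: PROOF OF LEMMA 1

By (6), the rule $e_w\mapsto e'_w$ extends to a unitary from $\mathcal H$ onto $\mathcal H'$. Extend it by zero on $\mathcal H^\perp$. Each $\Xi^{(y)}$ is self-adjoint and preserves $\mathcal H$, so it also preserves $\mathcal H^\perp$. Hence $U\Xi^{(y)}=\Xi'^{(y)}U$ on all of $L^2(\mu)$.

Summing over $y$ gives $U\mathcal P(\tau)=\mathcal P'(\tau)U$. The exponential is injective on the real line, so $U$ maps each eigenspace of $L$ into the eigenspace of $L'$ with the same eigenvalue. This proves $Ub(L)=b(L')U$. It also proves the statement about smooth functions, because these form the common domain of all powers of $L$.

Finally,

$$\mathcal P'(\tau/2)\,(U\chi_y-\chi'_yU)\,\mathcal P(\tau/2)=0.$$

Both propagators are injective with dense range, so $U\chi_y=\chi'_yU$. The same proof applies to the generators (13). ∎

## APPENDIX B: PROOF OF LEMMA 2

Besides finite speed of propagation, we use two published results.

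*Unique continuation* (Tataru;[18] see also Ref. 19). Let $W$ be smooth on $\mathbb R^n$, and let $w$ be a smooth solution of $w_{tt}=\Delta w-Ww$. If $w$ vanishes on $(-r,r)\times O$ with $O$ open, then it vanishes wherever $|t|+d_O(x)<r$.

*Regularization* (Lasry and Lions[20]). For $f$ bounded and uniformly continuous on $\mathbb R^n$, put $f_s(x)=\inf_y\{f(y)+|x-y|^2/2s\}$. Then $-(-f_s)_{s/2}$ is continuously differentiable and converges uniformly to $f$ as $s\to0$.

(a) By (8), the two parts of $O$ have equal equilibrium measure, so both are nonempty. Let $c(t)=\cos(t\sqrt{-L})$ and

$$A_r=\int_{-r}^{r}c(t)\,1_O\,c(t)\,dt.$$

This operator is nonnegative and is matched with its counterpart on $\Omega'$. Its kernel consists of those $v$ for which $c(t)v$ vanishes on $O$ for all $|t|<r$.

If $v$ vanishes on $\{d_O<r\}$, it lies in the kernel by finite speed of propagation. Conversely, let $v$ lie in the kernel. Convolve $e^{-V/2}c(t)v$ in time with a mollifier supported in $(-\delta,\delta)$. The result is a smooth solution of $w_{tt}=-Hw$ that vanishes on $O$ for $|t|<r-\delta$. Unique continuation and the limit $\delta\to0$ show that $v=0$ on $\{d_O<r\}$.

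Thus the spectral projection $1_{(0,\infty)}(A_r)$ is multiplication by $1_{\{d_O<r\}}$, and this function is matched. Hence so is $d_O=\int_0^\infty(1-1_{\{d_O<r\}})\,dr$.

(b) Since $\mathcal A$ is separable, a weighted sum of squares gives $f\in\mathcal A$ with $f\ge0$ and $[x]=\{f=0\}$. Part (a) applies to the sets $\{f<1/j\}$. By compactness, $[x]$ meets both boxes, and the distances to these sets increase to $d_{[x]}$. Bounded pointwise limits of matched functions are matched, so $d_{[x]}\in\mathcal A$.

(c) For $f\in\mathcal A$,

$$f_s=\inf_c\big\{c+d_{\{f<c\}}^2/2s\big\},$$

where $c$ runs over the rationals larger than $\min f$. By (a), this continuous function is a decreasing limit of members of $\mathcal A$, so it belongs to $\mathcal A$. Now apply the regularization result.

(d) Regard $\chi_y$ as a function on $Z$, and let $O_c$ be the interior of $\{\chi_y>c\}$. The two sets differ only at discontinuity points of $\chi_y$, so $1_{O_c}$ is matched. By (a), the closure $\overline{O_c}$ is a union of classes. Therefore $\sup\{c:x\in\overline{O_c}\}$ is constant on classes. It equals $\chi_y(x)$ at every continuity point. ∎

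## APPENDIX C: PROOF OF LEMMA 3

The argument is an elementary case of Egorov's theorem.[21] In the representation (2), the operators

$$G_\varepsilon=e^{-i\varphi/\varepsilon}\,e^{i\varepsilon H/2}\,g\,e^{-i\varepsilon H/2}\,e^{i\varphi/\varepsilon}$$

on the two boxes are matched. It suffices to show that, on each box and for every continuous $g$, they converge strongly to multiplication by $g(x+\nabla\varphi(x))$ as $\varepsilon\to0$.

Duhamel's formula gives $\|e^{i\varepsilon H/2}-e^{-i\varepsilon\Delta/2}\|\le\varepsilon\|W\|_\infty/2$, so we may replace $H$ by $-\Delta$. Since $\|G_\varepsilon\|\le\|g\|_\infty$, uniform approximation by trigonometric polynomials reduces the claim to $g=e^{ik\cdot x}$.

A calculation on plane waves shows that the resulting operator sends $v$ to

$$e^{i\varepsilon|k|^2/2}\,e^{ik\cdot x}\,e^{i[\varphi(x+\varepsilon k)-\varphi(x)]/\varepsilon}\,v(x+\varepsilon k).$$

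This converges in $L^2$ to $e^{ik\cdot(x+\nabla\varphi(x))}v(x)$. ∎

## APPENDIX D: PROOF OF LEMMA 4

Lemma 2(b) gives $d_{[z]}(x)=d_{[z]}(y)$ whenever $x\sim y$. Consequently,

$$x\sim y,\quad d(y,z)\le\delta\quad\Longrightarrow\quad [z]\text{ has a point within distance }\delta\text{ of }x.\tag{D1}$$

Let $Z_0$ be the set of points near which $\dim T_x$ is constant. This dimension is bounded and lower semicontinuous, so $Z_0$ is open and dense. The dimension is also constant on classes, so (D1) shows that $Z_0$ is a union of classes. We argue on $\Omega$; the argument on $\Omega'$ is the same.

*Step 1: For $x\in\Omega$ and $\varphi\in\mathcal A^1$, the gradient $\nabla\varphi$ takes countably many values on $[x]\cap\Omega$.*

The function $a(t)=\varphi(x+t\nabla\varphi(x))$ is almost periodic. Its spectrum

$$\sigma=\Big\{\omega:\lim_{T\to\infty}\frac1T\int_0^Ta(t)e^{-i\omega t}dt\ne0\Big\}$$

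is therefore countable. Let $y\in[x]\cap\Omega$ and $w=\nabla\varphi(y)$. By (9), $\varphi(y+tw)=a(t)$ for all $t$.

The closure of $\{tw\}$ in $\Omega$ is a subtorus $S/(S\cap\Lambda)$, where $S$ is a subspace spanned by lattice vectors and $w\in S$. Let $K\subset S$ be the set of Fourier frequencies of the periodic function $\psi(s)=\varphi(y+s)$, $s\in S$.

The function $\psi$ is constant along $S\cap K^\perp$, and its gradient at $0$ is $w$. Hence $w\in\operatorname{span}K$. By Weyl's equidistribution theorem, for $k\in K$,

$$\lim_{T\to\infty}\frac1T\int_0^Ta(t)e^{-itk\cdot w}dt=\hat\psi(k)\ne0,$$

so $k\cdot w\in\sigma$.

Thus $w$ is determined by a basis of $\operatorname{span}K$ chosen from $K$, together with finitely many numbers from $\sigma$. There are countably many subspaces $S$, and each has a countable dual lattice. This leaves countably many possibilities for $w$.

*Step 2: The classes in $Z_0$ are flat.* Fix $x\in Z_0\cap\Omega$ and set

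$$G=\{u\in T_x^\perp:\ x+u\sim x,\ \ \nabla\varphi(x+u)=\nabla\varphi(x)\text{ for all }\varphi\in\mathcal A^1\}.$$

This set is closed and contains $0$. We show that it is open in $T_x^\perp$.

Let $u\in G$ and $y=x+u$, so that $y\in Z_0$ and $T_y=T_x$. Choose $\varphi_1,\dots,\varphi_m\in\mathcal A^1$ whose gradients form a basis of $T_y$. They form a basis of $T_z$ for all $z$ near $y$. By the implicit function theorem, their common level set through $y$ contains a connected $C^1$ submanifold $\Sigma\ni y$ of dimension $n-m$, with tangent spaces $T_z^\perp$.

Every $\varphi\in\mathcal A^1$ has zero derivative along $\Sigma$. Lemma 2(c) then gives $\Sigma\subset[x]$. On the connected set $\Sigma$, each $\nabla\varphi$ is continuous and, by Step 1, takes countably many values. It is therefore constant.

It follows that $\Sigma$ has constant tangent space $T_x^\perp$, so it is an open subset of $x+T_x^\perp$. This proves that $G$ is open, and hence $G=T_x^\perp$.

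*Step 3: Conclusion.* For every $u\in T_x^\perp$, the map $R_{x,x+u}$ is the identity. Equation (9) gives $x+h\sim x+h+u$ for all $h\in T_x$. Every member of $\mathcal A$ is therefore constant along $T_x^\perp$ throughout $\Omega$.

In particular, $T_z\subset T_x$ for all $z\in\Omega$. Since $x\in Z_0\cap\Omega$ was arbitrary, $T_x$ is the same subspace $F$ for all such $x$. ∎

## APPENDIX E: PROOF OF LEMMA 5

We may assume $F\ne\{0\}$.

*Step 1: Locally affine members of $\mathcal A$.* Fix $z\in Z_0\cap\Omega$ and $e\in F$. Choose a tuple $\Phi$ of members of $\mathcal A^1$ whose gradients at $z$ form a basis of $F$. For some $\delta>0$, the map $h\mapsto\Phi(z+h)$ is injective on $\{h\in F:|h|\le2\delta\}$.

In $\mathbb R^n$, the points of $[z]$ within distance $2\delta$ of $z$ therefore lie in $z+F^\perp$. Hence $d_{[z]}(z+h)=|h|$ for $h\in F$ with $|h|\le\delta$.

Choose three auxiliary functions:

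- a smooth $\beta$ on $F$, supported in $|h|<\delta/3$ and equal to $e\cdot h$ for $|h|<\delta/4$;
- a continuous $b$ with $b(\Phi(z+h))=\beta(h)$ for $|h|\le2\delta$;
- a continuous $\eta$ equal to $1$ on $[0,\delta/3]$ and to $0$ on $[\delta/2,\infty)$.

Then $f=\eta(d_{[z]})\,b(\Phi)$ belongs to $\mathcal A$, and $f(z+h)=\beta(h)$ for $|h|\le\delta$. By (9) and Lemma 4, for every $y\in[z]$ in either box,

$$f(y+v)=\beta(R_{yz}v_{T_y}),\qquad|v|<\delta.$$

Also $f=0$ where $d_{[z]}\ge\delta/2$. So $f$ is smooth on $Z$ and locally affine on $\{d_{[z]}<\delta/4\}$.

*Step 2: Matching the gradient of $W$.* Where $f$ is locally affine, $[H,f]=-2\nabla f\cdot\nabla$ commutes with $\Delta$. This gives Ehrenfest's identity $[H,[H,f]]=2\nabla f\cdot\nabla W$ on that set. With $\rho=\max(\delta/5-d_{[z]},0)\in\mathcal A$, we obtain

$$\rho\,[L,[L,f]]=2\rho\,\nabla f\cdot\nabla W$$

as operators on smooth functions, and likewise on $\Omega'$.

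By Lemma 1, $U$ intertwines the left sides. The right sides therefore define a member of $\mathcal A$.

Let $z'$ be any point with $z'_{F'}=\iota(z_F)$. By (10), $z\sim z'$ and $\nabla f(z')=R\nabla f(z)=Re$. Hence

$$e\cdot\nabla W(z)=Re\cdot\nabla W'(z').$$

Since $Z_0$ is dense, this holds for all $z$. Thus $W(h+u)-W'(\iota(h)+u')$ is independent of $h$, and we can write

$$W(h+u)=W_F(h)+W_\perp(u),\qquad W'(\iota(h)+u')=W_F(h)+W'_\perp(u').\tag{E1}$$

*Step 3: From $W$ to $V$.* By (E1), a lattice translation changes $W_F(x_F)$ by a constant. That constant is zero because $W_F$ is bounded. So $H_F=-\Delta_F+W_F$ acts on $C^\infty(\Omega)$, and it commutes with $H$.

The kernel of $H$ is one-dimensional, so $H_Fe^{-V/2}=c\,e^{-V/2}$ for some constant $c$. The same argument on $\Omega'$ gives a constant $c'$. For fixed $u$ and $u'$, the functions

$$p(h)=e^{-V(h+u)/2},\qquad \tilde p(h)=e^{-V'(\iota(h)+u')/2}$$

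satisfy $\Delta p=(W_F-c)p$ and $\Delta\tilde p=(W_F-c')\tilde p$ on $F$. Their ratio $q=\tilde p/p$ satisfies

$$\operatorname{div}(p^2\nabla q)=(c-c')\,p\,\tilde p.$$

These functions and their derivatives are restrictions of smooth periodic functions on $\mathbb R^{n+n'}$ to an affine subspace. They are therefore bounded and almost periodic. The divergence of a bounded field has mean zero over large balls, so $c=c'$.

It follows that $p^2|\nabla q|^2=\operatorname{div}(q\,p^2\nabla q)$ has mean zero too. A nonnegative continuous almost periodic function with mean zero vanishes. Hence $q$ is constant. ∎

## APPENDIX F: PROOF OF THEOREM 2 AND ITS COROLLARY

The diffusion on $E$ commutes with $\Gamma$. Thus $\mathcal P(t)$ and $\chi_y$ preserve the bounded members of $L^2_\Gamma$, and $\mathcal H\subset L^2_\Gamma$.

For the converse, apply Section III to two copies of the same model. Then $U$ is the orthogonal projection onto $\mathcal H$. By (8), each member of $\mathcal A$ is the same function on both copies, and this function lies in $\mathcal H$. In particular, each point is equivalent to its own copy.

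Let $f\in L^2_\Gamma$ be continuous, and place it on both copies. Take $x\in Z_0\cap\Omega$ and $x'\in\Omega'$ with $x\sim x'$. The rigid motion $\iota$ of Subsection III C sends $x_E$ to $x'_E$. It preserves $\chi_E$, and it preserves $V_E$ up to a constant. Comparing suprema shows that this constant is zero. Hence $\iota\in\Gamma$ and $f(x)=f(x')$.

So $f$ is constant on the classes in $Z_0$. By (D1) and the density of $Z_0$, it is constant on all classes. The Stone–Weierstrass theorem gives $f\in\mathcal A$, and therefore $f\in\mathcal H$.

Continuous functions are dense in $L^2_\Gamma$, as one sees by truncating and applying $\mathcal P(t)$ for small $t$. This proves Theorem 2.

For the corollary, (6) gives $\mathbf C_k=[\langle e_v,e_w\rangle]$ and $\mathbf D_k=[\langle e_v,\mathcal P(\tau)e_w\rangle]$. The generalized eigenvalues are the Ritz values of the positive compact operator $\mathcal P(\tau)$ on $\operatorname{span}\{e_w:|w|=k\}$. These spaces increase with $k$, because $\sum_ye_{wy}=e_w$, and their union is dense in $\mathcal H$. The min–max principle completes the proof. ∎

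## APPENDIX G: PROOF OF THEOREM 3

*Construction.* Identify functions on $\mathbb{RP}^2$ with even functions on the unit sphere. They decompose into spaces $Y_l$ of spherical harmonics of even degree $l$, on which the spherical Laplacian $\Delta_S$ equals $-l(l+1)$. Define a real unitary involution $J$ by

$$J=(-1)^{l/2}\quad\text{on }Y_l.$$

This is a normalized Funk transform, an intertwiner of Knapp–Stein type.[22] We verify directly the properties that we need.

Let $M_a$ be the vector field of rotation about the unit vector $a$. It preserves each $Y_l$, so it commutes with $J$.

Let $q=z_1^2-z_2^2$ and $X=[\Delta_S,q]$, a real skew-symmetric operator of first order. Multiplication by $q$ maps $Y_l$ into $Y_{l-2}\oplus Y_l\oplus Y_{l+2}$, and the commutator removes the middle component. Hence $JXJ=-X$.

With $M=M_{(0,0,1)}$, put $S=MX+XM$. This operator is real, symmetric and of second order. Its principal symbol is not identically zero, and $JSJ=-S$.

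Choose unit vectors $a_1,\dots,a_6$ such that the matrices $a_ja_j^\top$ span all symmetric $3\times3$ matrices. Define

$$H_\pm=-\partial_\theta^2-\Delta_S+\varepsilon\sum_{j=1}^6\cos(j\theta)\,M_{a_j}^2\ \pm\ \varepsilon\cos(7\theta)\,S.\tag{G1}$$

For small $\varepsilon>0$, these operators are real, symmetric and elliptic. They therefore have the form $-\operatorname{div}(D_\pm\nabla\,\cdot\,)+W_\pm$ with $D_\pm$ positive definite.

Each has a simple lowest eigenvalue with a smooth, positive, normalized eigenfunction $\psi_\pm$. Since $JH_+J=H_-$, the lowest eigenvalue $\kappa$ is the same for both, and $J\psi_+$ equals $\psi_-$ up to sign. The generators

$$L_\pm=-\psi_\pm^{-1}(H_\pm-\kappa)\psi_\pm$$

have the form (13), with $V_\pm=-2\log\psi_\pm$.

*Statement 1.* For bounded functions $f_i$ of $\theta$ and times $t_1<\dots<t_k$,

$$\mathbb E_\pm\prod_if_i(\theta_{t_i})=\big\langle\psi_\pm,\ f_1e^{-(t_2-t_1)(H_\pm-\kappa)}f_2\cdots f_k\psi_\pm\big\rangle.$$

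The two values agree because $J$ commutes with every $f_i$.

*Statement 2.* Fix a sign and write $H=H_\pm$. Let $\Pi$ be the orthogonal projection onto $\psi_\pm\mathcal H$. By Lemma 1 for two identical models, $\Pi$ preserves smooth functions and commutes with $H$ and with the functions (14).

It therefore commutes with $e^{\pm i\theta}$ and with $e^{-i\theta}He^{i\theta}-H=1-2i\partial_\theta$. Hence $\Pi=I\otimes\Pi_0$ for a projection $\Pi_0$ on $L^2(\mathbb{RP}^2)$. Comparing Fourier coefficients in (G1) shows that $\Pi_0$ commutes with $\Delta_S$, with $S$ and with each $M_{a_j}^2$. By linearity it commutes with every $M_a^2$.

So $\Pi_0$ preserves each $Y_l$. It also preserves the kernel of $M_a^2$ in $Y_l$, which is spanned by the zonal harmonic about $a$. Its eigenvalue on that harmonic is $0$ or $1$ and is continuous in $a$, so it is constant. Zonal harmonics span $Y_l$, and thus $\Pi_0$ is a scalar $c_l$ on $Y_l$.

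Put $\zeta=z_1+iz_2$, so that $q=(\zeta^2+\bar\zeta^2)/2$ and $M\zeta^l=il\zeta^l$. The component of $S\zeta^l$ along $\zeta^{l+2}$ is

$$-i(2l+2)(2l+3)\,\zeta^{l+2}\ne0.$$

Hence $c_{l+2}=c_l$ for all even $l$. Since $\Pi\ne0$, it is the identity.

*Statement 3.* Suppose that a diffeomorphism preserves (14) and carries $L_+$ to $L_-$. It preserves $\theta$ and carries $D_+$ to $D_-$. It therefore preserves the vector field $D_\pm\nabla\theta=\partial_\theta$, and so has the form $(\theta,z)\mapsto(\theta,Q(z))$.

Now compare the Fourier coefficients in $\theta$ of the principal symbols of (G1). The constant coefficient shows that $Q$ is an isometry of $\mathbb{RP}^2$, hence a rotation. The next six give $Qa_j=\pm a_j$. Thus $Q$ commutes with all symmetric matrices and is the identity. But the coefficient of $\cos7\theta$ requires $Q$ to reverse the sign of the nonzero symbol of $S$, a contradiction. ∎
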